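\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\cset}{\mathbb C}
\newcommand{\rset}{\mathbb R}
\newcommand{\qset}{\mathbb Q}
\newcommand{\zset}{\mathbb Z}
\newcommand{\ep}{{\varepsilon}}
\newcommand{\mm}{{\mathbf{m}}}
\newcommand{\DD}{{\mathcal D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Hadamard Products and the Channel Diversity Needed for Interference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear interference alignment lets $K$ users who share $L$ generic parallel channels approach $K/2$ degrees of freedom as $L$ grows. The rate of approach has been open for every $K\geq 4$. We show that the relative shortfall is $\Theta(L^{-1/(K^2-3K+1)})$, with absolute constants, so the exponent achieved by Cadambe and Jafar is optimal. We also show that any fixed fraction of $K/2$ requires $L=2^{\Omega(K^2)}$. The main ingredient is a sharp theorem on subspaces that are nearly invariant under Hadamard products.
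\end{abstract}

\section{Introduction}\label{sec:intro}
A vector $v=(v(1),\ldots,v(L))\in\cset^L$ acts on $x=(x^1,\ldots,x^L)\in(\cset^T)^L$ by the Hadamard product
\[ v\odot x:=(v(1)x^1,\ldots,v(L)x^L). \]
The matrix of this action is $v_\odot=\diag(v)\otimes I_T$. We put $n=LT$ and refer to the $L$ summands $\cset^T$ of $\cset^n$ as \emph{blocks}. Products, powers and quotients of vectors in $\cset^L$ are taken entrywise. A list of vectors is \emph{generic} if all its entries are algebraically independent over $\qset$. A real or complex list drawn from a distribution with a density is generic almost surely.

\begin{defn} A \emph{channel} with $K$ users and \emph{diversity} $L$ is a list of vectors $h_{ij}\in\cset^L$, $i,j\in[K]$. A \emph{scheme} for it, of block length $T$, consists of subspaces $V_1,\ldots,V_K\subseteq\cset^n$ such that
\[ (h_{ii}\odot V_i)\cap\sum_{j\neq i}h_{ij}\odot V_j=0\qquad\text{for all } i\in[K]. \]
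The scheme has $D=\frac1n\sum_i\dim V_i$ \emph{degrees of freedom}, and \emph{shortfall} $\ep=1-2D/K$. Let $D_T(K,L)$ and $\ep_T(K,L)$ be the optimal values for a generic channel.
\end{defn}

These values are the same for all generic channels (Lemma~\ref{transport}). The model is known as vector space interference alignment, and Section~\ref{sec:motivation} describes where it comes from. Users who take turns obtain $D=1$. No scheme for $K\geq2$ users has $D>K/2$, and Cadambe and Jafar~\cite{CJ08} showed that $K/2$ is approached as $L\to\infty$. The diversity they use is exponential in $K^2$. This raises two questions.

(1) How quickly can the shortfall tend to $0$ as $L$ grows?

(2) How large must $L$ be for $D$ to be proportional to $K$?

For $K=3$ the shortfall is of order $1/L$~\cite{BT09}. For $K\geq4$ the strongest lower bound we know of is that of Li and \"Ozg\"ur~\cite{LO16}, which has order
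\begin{equation}\label{eq:LO} \min\{L^{-1/4},\;2^{(K-2)(K-3)/4}L^{-1/2}\}. \end{equation}
For fixed $K$ this left the exponent of $1/L$ anywhere between $1/2$ and the value $1/(K^2-3K+1)$ achieved in~\cite{CJ08}. We settle the first question for all $K\geq4$, $L$ and $T$:

\begin{theorem}\label{main} Let $K\geq4$ and $N=K^2-3K+1$. For all $L,T\geq1$,
\begin{enumerate}[label=(\alph*)]
\item $\ep_T(K,L)\geq \frac1{4400}L^{-1/N}$; \label{parta}
\item $\ep_T(K,L)\leq 7L^{-1/N}$. \label{partb}
\end{enumerate}
\end{theorem}

Part~\ref{parta} is the new statement. It says that shortfall $\ep$ requires diversity at least $(4400\ep)^{-N}$, whereas~\eqref{eq:LO} never demands more than order $\ep^{-4}$. Part~\ref{partb} is the construction of~\cite{CJ08,CJC09}, adjusted to fit every $L$.

The second question concerns shortfalls close to $1$, and needs a separate bound.

\begin{theorem}\label{many} For all $K,L,T\geq1$,
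\[ D_T(K,L)\leq 1+6\sqrt K+4\sqrt{\ln L}. \]
If $K\geq4$ and $L\geq2^K$ then $D_T(K,L)=\Theta(\min\{K,\sqrt{\ln L}\})$, with absolute constants.
\end{theorem}

So for each fixed $\gamma\in(0,1/2)$, the least diversity permitting $D\geq\gamma K$ is $2^{\Theta(K^2)}$ as $K\to\infty$.

Our starting point is the method by which Gordon and Schulman~\cite{GS21} study the rank of Hadamard Extensions. They show that the operation $V\mapsto V+v\odot V$ enlarges $V$ unless $V$ splits along the level sets of $v$, because the projections onto those level sets are linear combinations of powers of $v_\odot$. We need to know how large the enlargement is. Set
\[ \partial_v(V):=\dim(V+v\odot V)-\dim V, \]
and say that a subspace \emph{respects the blocks} if it is a direct sum of subspaces of the blocks. The distance between subspaces is $\rho(V,W)=\dim(V+W)-\dim(V\cap W)$.

\begin{theorem}\label{stable} Let $N\geq1$ and let $\mm_1,\ldots,\mm_N\in\cset^L$ be generic. Let $V\subseteq\cset^n$ be a subspace and put $\bar\delta=\frac1N\sum_\nu\partial_{\mm_\nu}(V)$. Then
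\[ \partial_v(V)\leq725\,L^{1/N}\bar\delta\qquad\text{for every } v\in\cset^L. \]
Moreover $V$ is within distance $1450\,L^{1/N}\bar\delta$ of a subspace that respects the blocks.
\end{theorem}

The case $\bar\delta=0$ is the invariance theorem of~\cite[Section~2]{GS21}, for a vector with $L$ distinct values.

The factor $L^{1/N}$ is best possible up to an absolute constant, for all $N$ and all $L\geq2$. For an example take $T=1$, let $b$ be largest with $2\binom{b+N}{N}\leq L$, and let $V$ be spanned by the products of at most $b$ of the $\mm_\nu$, repetitions allowed. If $(\mm_1,\ldots,\mm_N,v)$ is generic then $\partial_v(V)=\binom{b+N}{N}$, while $\bar\delta\leq\binom{b+N-1}{N-1}$. The ratio is at least $(b+N)/N=\Omega(L^{1/N})$.

\section{Nearly Invariant Subspaces, and a Proof of Theorem~\ref{stable}}\label{sec:stable}

We will move the generic vectors $\mm_\nu$ to well-separated vectors with entries on the unit circle, and then take powers. The danger is that $V$, moving with them, converges to a subspace that respects the blocks. A change of basis inside each block will prevent this.

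Write $\|\cdot\|$ for the Frobenius norm and $P_V$ for the orthogonal projection onto $V$. Then
\begin{equation}\label{eq:rank} \partial_v(V)=\rank\big((I-P_V)v_\odot P_V\big). \end{equation}
The distance $\rho$ is a metric, and invertible linear maps preserve it. If $v$ has no zero entry then $\rho(V,v\odot V)=2\partial_v(V)$. Since $\tr(P_VP_W)\geq\dim(V\cap W)$, we also have
\begin{equation}\label{eq:frob} \|P_V-P_W\|^2\leq\rho(V,W). \end{equation}

An $n\times n$ matrix $A$ consists of $T\times T$ submatrices $A^{ab}$, $a,b\in[L]$. Let $\DD A$ be its block-diagonal part. The map $\DD$ preserves the trace and the positive semidefinite order. Let $G$ be the group of invertible block-diagonal matrices, and write $g^{-*}=(g^*)^{-1}$. Each $g\in G$ commutes with each $v_\odot$, so $\partial_v(gV)=\partial_v(V)$. Note that $(gV)^\perp=g^{-*}V^\perp$.

\begin{lemma}\label{transport} Generic points are dense in $\cset^s$. If $x,x'\in\cset^s$ are generic, some field automorphism $\sigma$ of $\cset$ takes $x$ to $x'$. Applied entrywise, $\sigma$ takes subspaces to subspaces, preserves dimensions, sums and intersections, and satisfies $\sigma(v\odot V)=\sigma(v)\odot\sigma(V)$.
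\end{lemma}
\begin{proof} The nongeneric points form a countable union of hypersurfaces, which has measure zero. Extend the entries of $x$ and of $x'$ to transcendence bases of $\cset$ over $\qset$. A bijection between these bases taking $x$ to $x'$ extends to an automorphism of the algebraic closure $\cset$. The remaining assertions hold for any field automorphism.
\end{proof}

\begin{defn} Subspaces $X,Y\subseteq\cset^n$ of equal dimension are \emph{paired} if, for some $v\in\cset^L$, the form $(x,y)\mapsto y^*v_\odot x$ is nondegenerate on $X\times Y$.
\end{defn}

The next lemma is an instance of the norm minimization principle of Kempf and Ness~\cite{KN79}, familiar also from~\cite{Forster02,Gurvits04}. We give a direct proof.

\begin{lemma}\label{balance} Suppose $X_j,Y_j$ are paired for each $j\in[k]$. For every $\eta>0$ there is a $g\in G$ such that
\[ \Big\|\DD\sum_j\big(P_{gX_j}-P_{g^{-*}Y_j}\big)\Big\|\leq\eta. \]
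\end{lemma}
\begin{proof} Let $X_j,Y_j$ also denote matrices whose columns are bases of these spaces, and let $v_j$ be the vector that pairs them. Spaces of dimension $0$ may be omitted. Write $\Gamma(X)=\det(X^*X)$ and set
\[ \Phi(g)=\sum_j\big(\ln\Gamma(gX_j)+\ln\Gamma(g^{-*}Y_j)\big). \]
We have $Y_j^*(v_j)_\odot X_j=(g^{-*}Y_j)^*(v_j)_\odot(gX_j)$. Factor each of $gX_j$ and $g^{-*}Y_j$ as a matrix with orthonormal columns times a square matrix. This gives
\[ 0<|\det(Y_j^*(v_j)_\odot X_j)|^2\leq\big(\max_a|v_j(a)|\big)^{2\dim X_j}\,\Gamma(gX_j)\,\Gamma(g^{-*}Y_j). \]
So $\Phi$ is bounded below on $G$.

Fix $g$, and let $\Delta=\DD\sum_j(P_{gX_j}-P_{g^{-*}Y_j})$. Suppose $\Delta\neq0$, put $A=-\Delta/\|\Delta\|$, and consider $F(t)=\Phi(e^{tA/2}g)$. For any $X$ of full column rank, the derivative of $\ln\det(X^*e^{tA}X)$ at $0$ is $\tr(AP_X)$. Hence $F'(0)=-\|\Delta\|$. By the Cauchy--Binet formula in an eigenbasis of $A$, we can write $\det(X^*e^{tA}X)=\sum_Sc_Se^{t\lambda_S}$ with $c_S\geq0$ and $|\lambda_S|\leq n$. The second derivative of its logarithm is a variance of the $\lambda_S$, so is at most $n^2$. The same holds with $-A$ in place of $A$. Thus $F''\leq2kn^2$ everywhere, and Taylor's theorem yields
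\[ \inf\Phi\leq\Phi(g)-\frac{\|\Delta\|^2}{4kn^2}. \]
Any $g$ with $\Phi(g)\leq\inf\Phi+\eta^2/(4kn^2)$ is therefore as required.
\end{proof}

We measure the failure of $V$ to respect the blocks by the continuous quantity
\[ M(V):=\sum_{a\neq b}\|P_V^{ab}\|^2=\tr(\DD P_V)-\tr\big((\DD P_V)^2\big). \]

\begin{lemma}\label{mass} For all $V$ and $v$, $\;\sup_{g\in G}M(gV)\geq\partial_v(V)/2$. \end{lemma}
\begin{proof} Let $r=\partial_v(V)$. Choose $X\subseteq V$ of dimension $r$ with $V+v\odot V=V\oplus(v\odot X)$. Choose a complement $Z\supseteq V$ of $v\odot X$ in $\cset^n$, and put $Y=Z^\perp$. Then $v$ pairs $X$ with $Y$. Take $g$ from Lemma~\ref{balance}, and let $P=P_{gV}$. Since $gX\subseteq gV\subseteq gZ$,
\[ P_{gX}\preceq P\qquad\text{and}\qquad P_{g^{-*}Y}\preceq I-P. \]
Let $x_1,\ldots,x_n$ be an orthonormal eigenbasis of $\DD P$, with eigenvalues $p_s\in[0,1]$. Put $\alpha_s=x_s^*(\DD P_{gX})x_s$, so that $\sum_s\alpha_s=r$. Applying $\DD$ to the two inequalities gives $p_s\geq\alpha_s$ and $1-p_s\geq\alpha_s-\eta$. Therefore
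\[ M(gV)=\sum_sp_s(1-p_s)\geq\frac12\sum_s\min\{p_s,1-p_s\}\geq\frac{r-n\eta}2. \]
Now let $\eta\to0$.
\end{proof}

Next we choose the limit of the vectors $\mm_\nu$. For $\theta\in\rset/\zset$ let $|\theta|\in[0,1/2]$ be its distance from $0$, and let $\omega(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$.

\begin{lemma}\label{packing} Let $\tau=e^{-1}L^{-1/(2N)}$. There are $\theta^1,\ldots,\theta^L\in(\rset/\zset)^N$ such that $\sum_\nu|\theta^a_\nu-\theta^b_\nu|^{1/2}\geq N\tau$ whenever $a\neq b$.
\end{lemma}
\begin{proof} For uniform $\theta\in\rset/\zset$ and $s>0$, the expectation of $\exp(-s|\theta|^{1/2})$ is at most $2\int_0^\infty e^{-s\sqrt x}dx=4/s^2$. By Markov's inequality with $s=2/\tau$, the set $\{\theta\in(\rset/\zset)^N:\sum_\nu|\theta_\nu|^{1/2}\leq N\tau\}$ has measure at most $(e\tau)^{2N}=1/L$. Fewer than $L$ translates of it cannot cover the torus, so the points can be chosen one at a time.
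\end{proof}

Fix such points, and define $u_1,\ldots,u_N\in\cset^L$ by $u_\nu(a)=\omega(\theta^a_\nu)$.

\begin{lemma}\label{powers} Every subspace $W\subseteq\cset^n$ satisfies $M(W)\leq49e^2L^{1/N}\cdot\frac1N\sum_\nu\partial_{u_\nu}(W)$. \end{lemma}
\begin{proof} Write $P=P_W$, $M=M(W)$ and $\delta_\nu=\partial_{u_\nu}(W)$. For $k\geq1$ the triangle inequality gives $\rho(W,u_\nu^k\odot W)\leq2k\delta_\nu$. The matrix $(u_\nu^k)_\odot$ is unitary, so it conjugates $P$ to the projection onto $u_\nu^k\odot W$. By~\eqref{eq:frob} and the definition of $M$,
\begin{equation}\label{eq:power} \sum_{a\neq b}\big|1-\omega\big(k(\theta^a_\nu-\theta^b_\nu)\big)\big|^2\,\|P^{ab}\|^2\leq\min\{2k\delta_\nu,\,4M\}. \end{equation}
We sum~\eqref{eq:power} over $k=1,2,4,8,\ldots$ with weights $k^{-1/2}$.

On the left, for each $\theta\neq0$ one of these $k$ has $k|\theta|\in(1/4,1/2]$. For this $k$ we have $|1-\omega(k\theta)|^2\geq2$ and $k^{-1/2}\geq\sqrt{2|\theta|}$. So the sum of the left sides is at least $\sqrt8\sum_{a\neq b}|\theta^a_\nu-\theta^b_\nu|^{1/2}\|P^{ab}\|^2$.

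On the right, each term $\min\{2\delta_\nu k^{1/2},4Mk^{-1/2}\}$ is at most $\sqrt{8\delta_\nu M}$. The terms form a geometric progression of ratio $\sqrt2$ followed by one of ratio $1/\sqrt2$. Since $2/(1-2^{-1/2})<7$, their sum is at most $7\sqrt{8\delta_\nu M}$.

Now sum over $\nu$, and apply Lemma~\ref{packing} and the Cauchy--Schwarz inequality:
\[ N\tau M\leq7\sum_\nu\sqrt{\delta_\nu M}\leq7\sqrt{NM\sum\nolimits_\nu\delta_\nu}. \]
Squaring gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}] Let $r$ be the maximum of $\partial_v(V)$ over $v$, attained at $v_0$. Let $\delta_\nu=\partial_{\mm_\nu}(V)$. Choose generic lists $(\mm_1^{(t)},\ldots,\mm_N^{(t)})$ converging to $(u_1,\ldots,u_N)$ as $t\to\infty$. By Lemma~\ref{transport}, for each $t$ there are a subspace $V_t$ of dimension $\dim V$ and a vector $v_t$ with
\[ \partial_{\mm_\nu^{(t)}}(V_t)=\delta_\nu\ \text{ for all }\nu,\qquad\partial_{v_t}(V_t)=r. \]
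Replacing $V_t$ by $gV_t$, $g\in G$, preserves these equalities. So by Lemma~\ref{mass} we may assume $M(V_t)\geq r/2-1/t$.

Along a subsequence, $P_{V_t}$ converges to the orthogonal projection onto some subspace $W$. Then $M(W)\geq r/2$. Rank cannot increase in a limit, so~\eqref{eq:rank} gives $\partial_{u_\nu}(W)\leq\delta_\nu$. (The vectors $v_t$ need not converge.) By Lemma~\ref{powers},
\[ r\leq98e^2L^{1/N}\bar\delta\leq725L^{1/N}\bar\delta. \]

For the last assertion we use an argument of Flanders~\cite{Flanders62}. Let $A_v:V\to\cset^n/V$ be induced by $v_\odot$, so that $\rank A_v=\partial_v(V)$. Let $V'=\ker A_{v_0}$. Every $A_v$ maps $V'$ into the image of $A_{v_0}$, since otherwise $A_{v_0+tv}$ would have rank greater than $r$ for small $t\neq0$. Thus $E=\sum_vv\odot V'$ satisfies $V'\subseteq E\subseteq V+v_0\odot V$, and $\rho(V,E)\leq2r$. As $E$ is invariant under every $v_\odot$, it respects the blocks.
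\end{proof}

\section{From Invariance to Alignment: Proof of Theorem~\ref{main}~\ref{parta}}\label{sec:converse}
The claim of this section: \textit{every scheme for a generic channel has shortfall at least $L^{-1/N}/4400$.}

We first extract $N$ generic vectors from the channel, following~\cite{CJ08}. For distinct $i,j\in\{2,\ldots,K\}$ set
\begin{equation}\label{eq:cycles} s_{ij}=\frac{h_{ij}}{h_{i1}h_{1j}},\qquad\mm_{ij}=\frac{s_{ij}}{s_{23}}. \end{equation}
There are $(K-1)(K-2)=N+1$ such pairs, and $\mm_{23}$ is the all-ones vector. The other $N$ vectors $\mm_{ij}$ form a generic list: with the $h_{i1}$, the $h_{1j}$ and $h_{23}$ held fixed, replacing each remaining $h_{ij}$ ($i\neq j$) by $\mm_{ij}$ is an invertible rational change of variables. As in~\cite{LO16}, a good scheme yields a subspace that is nearly invariant under these vectors.

\begin{proof} Let $V_1,\ldots,V_K$ be a scheme with shortfall $\ep$. Put $f_i=n/2-\dim V_i$. The mean of the $f_i$ is $\bar f=\ep n/2$. Number the users so that $f_1\leq\cdots\leq f_K$. For each $i$ choose a complement $Z_i$ of $h_{ii}\odot V_i$ in $\cset^n$ that contains $\sum_{j\neq i}h_{ij}\odot V_j$. Then
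\[ \rho(h_{ij}\odot V_j,Z_i)=n-\dim V_i-\dim V_j=f_i+f_j\qquad(i\neq j). \]
In particular $f_i+f_j\geq0$, so $\ep\geq0$. For distinct $i,j\geq2$, consider the four subspaces
\[ s_{ij}\odot Z_1,\qquad (h_{ij}/h_{i1})\odot V_j,\qquad h_{i1}^{-1}\odot Z_i,\qquad V_1. \]
Consecutive ones are at distances $f_1+f_j$, $f_i+f_j$ and $f_i+f_1$. Hence
\begin{equation}\label{eq:path} \rho(s_{ij}\odot Z_1,V_1)\leq c_{ij}:=2(f_1+f_i+f_j). \end{equation}
Since $f_1\leq\bar f$, the mean of the $N+1$ numbers $c_{ij}$ is
\[ 2f_1+\frac{4(K\bar f-f_1)}{K-1}=\frac{4K\bar f+2(K-3)f_1}{K-1}\leq6\bar f=3\ep n. \]
The least of them is $c_{23}$, so also $c_{23}\leq3\ep n$.

Multiply the case $(2,3)$ of~\eqref{eq:path} by $\mm_{ij}$ and combine it with the case $(i,j)$. This gives $2\partial_{\mm_{ij}}(V_1)\leq c_{ij}+c_{23}$. Therefore
\[ \frac1N\sum_{(i,j)\neq(2,3)}\partial_{\mm_{ij}}(V_1)\leq\frac1{2N}\Big(\sum_{(i,j)}c_{ij}+(N-1)c_{23}\Big)\leq3\ep n. \]

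On the other hand, let $v=s_{23}h_{11}$. The subspaces $v\odot V_1$ and $s_{23}\odot Z_1$ are complementary, so their distance is $n$. By~\eqref{eq:path},
\[ 2\partial_v(V_1)=\rho(v\odot V_1,V_1)\geq n-c_{23}\geq(1-3\ep)n. \]
Theorem~\ref{stable} now gives $1-3\ep\leq4350L^{1/N}\ep$, and so $1\leq4353L^{1/N}\ep$.
\end{proof}

\section{Monomial Schemes: Proof of Theorem~\ref{main}~\ref{partb}}\label{sec:construction}
The claim of this section: \textit{a generic channel has a scheme with shortfall at most $7L^{-1/N}$.} The building block is the scheme of Cadambe and Jafar~\cite{CJ08}, with monomials of bounded total degree as proposed by Choi, Jafar and Chung~\cite{CJC09}.

\begin{proof} Tensoring a scheme with $\cset^T$ preserves its shortfall, so let $T=1$. Note that $N\geq5$. For an integer $b\geq0$ put $\alpha=\binom{b+N}{N}$, $\beta=\binom{b+N+1}{N}$ and $\ell=\alpha+\beta$. Consider first a generic channel of diversity $\ell$. Let $W_b\subseteq\cset^\ell$ be spanned by the monomials of degree at most $b$ in the $N$ nonconstant vectors $\mm_{ij}$ of~\eqref{eq:cycles}. Set
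\[ V_1=W_b,\qquad V_j=(h_{1j}s_{23})^{-1}\odot W_b\quad(j\geq2). \]
Then $\sum_{j\neq i}h_{ij}\odot V_j$ lies in $s_{23}^{-1}\odot W_{b+1}$ if $i=1$, and in $h_{i1}\odot W_{b+1}$ if $i\geq2$. Either space is spanned by $\beta$ distinct Laurent monomials in the channel vectors, none involving $h_{ii}$. The space $h_{ii}\odot V_i$ is spanned by $\alpha$ distinct Laurent monomials, all involving $h_{ii}$. The determinant of these $\ell$ vectors is a signed sum of $\ell!$ distinct Laurent monomials in the channel entries, so it is nonzero. Hence we have a scheme with $\dim V_i=\alpha$ for all $i$.

Put $x_b=(2b+N+2)/N$. The shortfall of this scheme is $(\beta-\alpha)/(\beta+\alpha)=1/x_b$, and its diversity is $\ell\leq2\beta\leq2(ex_b)^N\leq(4x_b)^N$.

It follows that for every integer $R\geq1$ there is a scheme of some diversity $\ell\in[R]$ with shortfall at most $\frac{28}5R^{-1/N}$. If $R^{1/N}\geq4x_0$, take the largest $b$ with $4x_b\leq R^{1/N}$ and use $x_{b+1}\leq\frac75x_b$. Otherwise $R^{1/N}<\frac{28}5$, and the zero scheme of diversity $1$ suffices.

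Now split $[L]$ into pieces: while $R>0$ coordinates remain, use $\ell$ of them for the scheme just described. The direct sum of these schemes is a scheme. Its shortfall is the average of theirs, weighted by the sizes of the pieces, so it is at most
\[ \frac1L\cdot\frac{28}5\sum_{R=1}^LR^{-1/N}\leq\frac{28}5\cdot\frac N{N-1}L^{-1/N}\leq7L^{-1/N}. \qedhere \]
\end{proof}

\section{Many Users: Proof of Theorem~\ref{many}}\label{sec:many}
The main claim of this section: \textit{every scheme for a generic channel has $D\leq1+\mu$, where $\mu=6\sqrt K+4\sqrt{\ln L}$.} Here no single $V_i$ need be nearly invariant. We balance all users at once, and move the channel to one with entries $\pm1$.

\begin{lemma}\label{signs} There are vectors $w_{ij}\in\{\pm1\}^L$, $i\neq j\in[K]$, with the following property. For all $a\neq b$, the $K\times K$ matrix $R_{ab}$ with zero diagonal and off-diagonal entries $w_{ij}(a)w_{ij}(b)$ has operator norm at most $\mu$.
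\end{lemma}
\begin{proof} Choose all signs independently and uniformly. For fixed $a\neq b$, the off-diagonal entries of $R_{ab}$ are then independent uniform signs. By Hoeffding's inequality, $\Pr(x^\top R_{ab}y>t)\leq e^{-t^2/2}$ for unit vectors $x,y\in\rset^K$. The unit sphere of $\rset^K$ has a $\frac14$-net of size at most $9^K$, and the operator norm is at most twice the maximum of $x^\top R_{ab}y$ over $x,y$ in the net~\cite[Chapter~4]{Vershynin18}. For $t=2\sqrt{K\ln9+\ln L}$ we have $\binom L2\,9^{2K}e^{-t^2/2}<1$ and $2t\leq\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}] Suppose a generic channel has a scheme with dimensions $d_1,\ldots,d_K$, where $\sum_id_i=Dn>0$. Choose generic channels $h^{(t)}$ with $h_{ij}^{(t)}\to w_{ij}$ for all $i\neq j$. By Lemma~\ref{transport}, each has a scheme $(V_i^{(t)})$ with the same dimensions. Choose complements $Z_i^{(t)}$ as in Section~\ref{sec:converse}. Then $h_{ii}^{(t)}$ pairs $V_i^{(t)}$ with $(Z_i^{(t)})^\perp$. Let $g_t$ be given by Lemma~\ref{balance} for these $K$ pairs, with $\eta=1/t$. For $i\neq j$ we still have $h_{ij}^{(t)}\odot g_tV_j^{(t)}\subseteq g_tZ_i^{(t)}$.

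Along a subsequence, the projections onto $g_tV_i^{(t)}$ and $(g_tZ_i^{(t)})^\perp$ converge to orthogonal projections $P_i$ and $Q_i$ of rank $d_i$. These satisfy
\[ Q_i(w_{ij})_\odot P_j=0\quad(i\neq j),\qquad\DD\sum_iP_i=\DD\sum_iQ_i=:B. \]
Consequently
\[ 0=\sum_{i\neq j}\tr\big(Q_i(w_{ij})_\odot P_j(w_{ij})_\odot\big)=\sum_{a,b}\sum_{i\neq j}w_{ij}(a)w_{ij}(b)\tr\big((Q_i^{ab})^*P_j^{ab}\big). \]
Since $\tr B=Dn$ and $0\preceq\DD Q_i\preceq I$, the terms with $a=b$ contribute
\[ \tr(B^2)-\sum_i\tr(\DD Q_i\,\DD P_i)\geq\frac{(\tr B)^2}n-\sum_id_i=(D^2-D)n. \]
By Lemma~\ref{signs} and the Cauchy--Schwarz inequality, the terms with $a\neq b$ contribute, in absolute value, at most
\[ \mu\sum_{a\neq b}\Big(\sum_i\|Q_i^{ab}\|^2\Big)^{1/2}\Big(\sum_j\|P_j^{ab}\|^2\Big)^{1/2}\leq\mu\Big(\sum_i\|Q_i\|^2\Big)^{1/2}\Big(\sum_j\|P_j\|^2\Big)^{1/2}=\mu Dn. \]
Hence $D\leq1+\mu$.

For $L\geq2^K$ this bound is $O(\sqrt{\ln L})$, and we also have $D\leq K/2$. For the matching lower bound let $k=\min\{K,\lfloor\sqrt{\log_{14}L}\rfloor\}$. If $k\geq4$, give the zero subspace to all but $k$ users. Theorem~\ref{main}~\ref{partb} provides those $k$ users a scheme with shortfall at most $1/2$, so $D_T(K,L)\geq k/4$. If $k<4$, use $D_T(K,L)\geq1$.
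\end{proof}

\section{Motivation}\label{sec:motivation}
In the $K$-user interference channel, transmitter $i$ has a message for receiver $i$, and every receiver hears every transmitter. Suppose there are $L$ frequency bands or fading periods, each lasting $T$ symbols. In the $a$-th of them, the gain from transmitter $j$ to receiver $i$ is $h_{ij}(a)$. If transmitter $j$ sends $x_j\in\cset^n$, receiver $i$ observes
\[ y_i=h_{ii}\odot x_i+\sum_{j\neq i}h_{ij}\odot x_j+\text{noise}. \]
When each $x_j$ is confined to $V_j$, the definition of a scheme says that receiver $i$ can project away the interference and retain all $\dim V_i$ of its own symbols. At high signal-to-noise ratio the total rate is then about $D$ times that of one user alone. Physical channels have limited diversity, so the dependence of $D$ on $L$ determines how much of the gain promised by~\cite{CJ08} is available.

Our results hold as stated for real channels and real subspaces: a real scheme can be complexified, and the schemes of Section~\ref{sec:construction} are real when the channel is. On a complex channel one may also use subspaces that are only $\rset$-linear~\cite{CJW10}. Complexifying turns these into a scheme for the channel $(h_{ij},\overline{h_{ij}})$ of diversity $2L$, which is generic almost surely if $h$ has a density on $\cset^{K^2L}$. So Theorem~\ref{main}~\ref{parta} and the upper bound of Theorem~\ref{many} apply to them with $2L$ in place of $L$. The results do not constrain nonlinear methods, which reach $K/2$ for almost every real channel already at $L=1$~\cite{MOMK14}.

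\paragraph{Connection to earlier bounds.}
The dependence on diversity was first determined, for three users, by Bresler and Tse~\cite{BT09}. Li and \"Ozg\"ur~\cite{LO16} call $\partial_v(V)$ the alignment width. They obtain~\eqref{eq:LO} by repeatedly applying $V\mapsto V+v\odot V$ and $V\mapsto V\cap(v\odot V)$ and tracking dimensions. Sun and Luo~\cite{SL15} proved a bound of order $\sqrt K$ on $D$ when every $V_i$ is one-dimensional; Theorem~\ref{many} has no restriction on dimensions. The link between slow growth under Hadamard products and splitting along coordinates appears in~\cite{GS21}, and earlier in Kneser's theorem for codes~\cite{MZ15}. Passing from dimensions to Frobenius norms of projections, as in~\eqref{eq:frob}, is the device by which Lubotzky and Zelmanov~\cite{LZ08} construct dimension expanders from unitary representations. Lemmas~\ref{transport} and~\ref{balance} make it available for generic diagonal matrices, which need not be unitary and which have many common invariant subspaces.

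The order of $D_T(K,L)$ is not determined here when $\ln L$ is much smaller than $K$. We do not know whether the term $\sqrt K$ in Theorem~\ref{many} can be removed.

\end{document}
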